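# THE TRUST REGION NORM AND THE COMPLEXITY OF A PRIMAL-DUAL INTERIOR POINT NONMONOTONE METHOD FOR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual interior point nonmonotone trust region method of Gu and Zhao confines the primal step and the multiplier step to one ellipsoid. We study what this coupling costs on convex problems with inequality constraints. When the logarithmic barrier function is self-concordant, the number of inner iterations is at most a dimension-free multiple of $(1+\kappa)\Gamma$, plus a logarithmic term. Here $\mu$ is the barrier parameter, $\mu\Gamma$ is the initial excess of the merit function, and $\kappa$ measures how tightly the ellipsoid restricts the multipliers relative to the primal variables. Leaving the multipliers out of the trust region gives $\kappa=0$ and a polynomial long-step bound. With the norm suggested for the method, the factor $\kappa$ cannot be avoided. On every linear program with an interior point and a unique solution, the worst-case number of inner iterations, over starting points with bounded $\Gamma$ and initial radii at least $\mu^{3/2}$, is $\Theta(1/\mu)$. This lower bound assumes exact subproblem solutions, the usual doubling and halving rules, and acceptance constants below $1/3$. It holds for every nonmonotonicity weight, and it is attained from an open set of starting points with a small initial radius. Under the same rules, a linear program in one variable, with barrier parameter and initial radius equal to one, can require exponentially many iterations in its input length.

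*AMS Mathematics Subject Classification:* 90C51, 90C25, 90C60, 65K05.

*Key words and phrases:* primal-dual method, interior point method, trust region norm, nonmonotone technique, self-concordance, iteration complexity.

## 1. Introduction

Many asset liability management models have deterministic equivalents that are linear programs or convex quadratically constrained programs. Specialized interior point methods solve such problems in polynomially many iterations. To treat general nonlinear models, Gu and Zhao [10] proposed a primal-dual trust region method that needs no convexity. It is natural to ask whether this method stays polynomial on the convex problems that the specialized methods already handle. We show that the answer depends on how the trust region norm weighs the multipliers.

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\quad i=1,\dots,m, \tag{1}$$

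with $m\ge1$ and constraint Jacobian $J(x)$. Its barrier function is

$$L^\mu(x)=f(x)-\mu\sum_i\ln c_i(x). \tag{2}$$

For fixed $\mu>0$, the method minimizes the merit function of Forsgren and Gill [7] in the variables $\nu=(x,\lambda)$:

$$Q(\nu)=L^\mu(x)+\mu\sum_i\psi(v_i),\qquad v_i=\frac{c_i(x)\lambda_i}{\mu},\qquad \psi(v)=v-1-\ln v. \tag{3}$$

Put $\pi_i=\mu/c_i$, $W=\mathrm{diag}(c_i/\lambda_i)$ and $H=\nabla^2f-\sum_i\lambda_i\nabla^2c_i$. The gradient of $Q$ and the primal-dual approximation of its Hessian are

$$g=\begin{pmatrix}\nabla f-J^T(2\pi-\lambda)\\ W(\lambda-\pi)\end{pmatrix},\qquad B=\begin{pmatrix}H+2J^TW^{-1}J&J^T\\ J&W\end{pmatrix}. \tag{4}$$

At iteration $j$, a trial step $s=(p,q)$ is obtained from

$$\min_s\ \phi_j(s)=g_j^Ts+\tfrac12s^TB_js\quad\text{s.t.}\quad \|s\|_{T_j}^2=p^TM_jp+\gamma_j\,q^TW_jq\le\Delta_j^2. \tag{5}$$

Following Gertz and Gill [8], Gu and Zhao take $\gamma_j=1$, and they suggest $M_j=I$. We allow any $M_j\succeq0$ and $\gamma_j\ge0$. A rejected step is shortened by backtracking, as in Nocedal and Yuan [16]. Merit values are compared with the running average of Gu and Mo [9], a relative of the rule of Zhang and Hager [18].

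The convergence results in [7,8,10] are asymptotic. So are those of Anstreicher and Vial [2] and Armand et al. [3], who use similar merit functions for convex problems. Nesterov and Nemirovskii [14] proved polynomial bounds for the primal Newton method on self-concordant functions. Their theory does not apply directly here, because $Q$ is nonconvex and $B$ can be far from $\nabla^2Q$. Neuenhofen [15] gave a polynomial bound on linear programs for a related penalty-barrier method with short steps in $\mu$. Without self-concordance, Hinder and Ye [12] and Hamad and Hinder [11] obtained bounds polynomial in $1/\mu$ for methods that descend on $L^\mu$. We know of no earlier iteration bound, upper or lower, for the trust region method based on (3)–(5).

Our results are expressed through a number $\kappa\ge0$ such that

$$\gamma_j\nabla^2L^\mu(x_j)\preceq\kappa M_j\quad\text{for all }j. \tag{6}$$

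For convex problems with a self-concordant barrier function, Theorem 1 bounds the number of iterations linearly in $1+\kappa$. Condition (6) is one-sided. In particular, when $\gamma_j=0$, the conditioning of the barrier Hessian relative to $M_j$ plays no role.

For $M_j=I$ and $\gamma_j=1$, the number $\kappa$ is of order $1/\mu$ near the central path of a linear program with a unique solution. Theorem 2 shows that this loss really occurs, for exact steps, standard update rules and suitable starting data. The primal iterates oscillate across a narrow valley, the oscillation keeps the radius small, and the small radius freezes the multipliers at wrong values. The oscillation is related to the zigzag of steepest descent [1] and to the two-cycle of normalized gradient descent studied by Arora et al. [4]. Our task is to show that such a cycle survives the radius update, the line search and the nonmonotone test.

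Section 2 states the algorithm. Sections 3 and 4 contain the upper and lower bounds, and Section 5 lists what remains open.

## 2. Nonmonotone trust region algorithm

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\ln^+t=\max\{0,\ln t\}$. A point $\nu$ is *interior* if $c(x)>0$ and $\lambda>0$. At all other points we set $Q=+\infty$. We write $Q_j=Q(\nu_j)$, $C=\mathrm{diag}(c)$, $\Lambda=\mathrm{diag}(\lambda)$ and $\omega(t)=t-\ln(1+t)$.

For the problems considered below, $B_j$ is positive definite. Define

$$\mathcal N_j^2=g_j^TB_j^{-1}g_j/\mu .$$

Let $\phi_j^*$ be the optimal value of (5), and fix $\tau\in(0,1]$. An *approximate solution* of (5) is a feasible $s_j$ such that

$$\phi_j(s_j)\le\tau\phi_j^*,\qquad\text{and}\qquad \phi_j(s_j)\le-\tfrac12\tau\mu\mathcal N_j^2\ \text{ if }\ \|s_j\|_{T_j}<\Delta_j. \tag{7}$$

The first condition is that of [10]. The second says that a step strictly inside the region approximates the Newton step. Exact solutions satisfy both.

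**Algorithm 1**

**Step 1.** Choose an interior point $\nu_1$, a radius $\Delta_1>0$, and constants $0<\sigma_1<1<\sigma_2$, $\varpi,\xi\in(0,1)$, $\delta\in(0,1/2)$, $\eta\in[0,1)$. Set $D_1=Q_1$ and $j=1$.

**Step 2.** If $\mathcal N_j\le1/4$, stop.

**Step 3.** Find an approximate solution $s_j$ of (5), and compute
$$\rho_j=\frac{D_j-Q(\nu_j+s_j)}{-\phi_j(s_j)}.$$

**Step 4.** If $\rho_j\ge\varpi$, the iteration is *successful*. Set $\nu_{j+1}=\nu_j+s_j$. Set $\Delta_{j+1}=\sigma_2\Delta_j$ if $\|s_j\|_{T_j}=\Delta_j$, and $\Delta_{j+1}=\Delta_j$ otherwise.

**Step 5.** If $\rho_j<\varpi$, the iteration is *unsuccessful*. Let $\alpha_j$ be the largest $\alpha\in\{1,\xi,\xi^2,\dots\}$ with
$$Q(\nu_j+\alpha s_j)\le D_j+\delta\alpha g_j^Ts_j. \tag{8}$$
Set $\nu_{j+1}=\nu_j+\alpha_js_j$ and $\Delta_{j+1}=\sigma_1\Delta_j$.

**Step 6.** Set $D_{j+1}=\eta D_j+(1-\eta)Q_{j+1}$, increase $j$ by one, and return to Step 2.

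This is the algorithm of [10], with a scale-invariant stopping test and with the largest radius that [10] permits at each update. The choice $\eta=0$ gives the monotone method.

Let $Q^*=\min Q=\min L^\mu$, and put

$$\Gamma=(Q_1-Q^*)/\mu .$$

Each iteration gives $Q_{j+1}<D_j$, so $Q^*\le Q_{j+1}\le D_{j+1}\le D_j$. Since $D_j-D_{j+1}=(1-\eta)(D_j-Q_{j+1})$, we have

$$\sum_j(D_j-Q_{j+1})\le\frac{\mu\Gamma}{1-\eta}. \tag{9}$$

## 3. Global complexity

**Assumption A.** The functions $f$ and $-c_i$ are convex and three times continuously differentiable, and $\mathcal X=\{x:c(x)>0\}$ is nonempty. The function $F=L^\mu/\mu$ is standard self-concordant on $\mathcal X$, has a positive definite Hessian, and has a minimizer $x(\mu)$.

This holds for every $\mu>0$ if $f$ and $-c_i$ are convex quadratics and $\mathcal X$ is nonempty and bounded. In this section $K,K_1,K_2,\dots$ denote constants that depend only on $\tau,\varpi,\delta,\xi,\sigma_1,\sigma_2$.

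For an interior point $\nu$ and a step $s=(p,q)$, put

$$d_i=\frac{\nabla c_i^Tp}{c_i},\qquad e_i=\frac{q_i}{\lambda_i},\qquad h_0=\frac{p^T\nabla^2f\,p}{\mu}\ge0,\qquad h_i=-\frac{p^T\nabla^2c_i\,p}{c_i}\ge0 .$$

Direct calculation gives

$$\begin{aligned}r^2&:=p^T\nabla^2F\,p=h_0+\sum_i(h_i+d_i^2),\\ b^2&:=s^TBs/\mu=h_0+\sum_iv_i\big(h_i+d_i^2+(d_i+e_i)^2\big),\\ g^Ts/\mu&=\nabla F^Tp+\sum_i(v_i-1)(d_i+e_i),\qquad q^TWq/\mu=\sum_iv_ie_i^2 .\end{aligned} \tag{10}$$

In particular $B\succ0$. Define also

$$\ell^2=2r^2+\|e\|^2,\qquad \chi^2=\sum_i\frac{(1-v_i)^2}{v_i},\qquad G=\frac{H+J^TW^{-1}J}{\mu}.$$

Minimizing the model in the variables $p$ and $d+e$ shows that

$$\mathcal N^2=\nabla F^TG^{-1}\nabla F+\chi^2. \tag{11}$$

We use the following properties of self-concordant functions [13, Section 4.1]. If $r<1$, then $x+p\in\mathcal X$, and

$$\omega(r)\le F(x+p)-F(x)-\nabla F(x)^Tp\le\omega(-r). \tag{12}$$

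The left inequality holds whenever $x+p\in\mathcal X$. If $t^2=\nabla F^T(\nabla^2F)^{-1}\nabla F<1$ with $t\ge0$, then $F(x)-\min F\le\omega(-t)$. Finally, $\omega(t)\le t^2/2+|t|^3\le t^2$ for $|t|\le1/2$.

The first lemma bounds the model error. Its first part holds for arbitrary positive multipliers.

**Lemma 1.** *Let Assumption A hold and let $\ell\le1/2$. Then $\nu+s$ is interior, and*

$$Q(\nu+s)\le Q(\nu)+\phi(s)+\mu\ell^2. \tag{13}$$

*If in addition $\zeta=\max_i|v_i-1|\le1$, then*

$$Q(\nu+s)\le Q(\nu)+\phi(s)+K\mu(\zeta+\ell)\ell^2. \tag{14}$$

*Proof.* The new point is interior because $r<1$ and $\|e\|<1$. By concavity, $c_i(x+p)=c_i(x)(1+d_i-z_i)$ with $z_i\ge0$. The first-order Taylor remainder of $-\ln c_i$ is $\mathcal E_i=\omega(d_i-z_i)+z_i$. Let $\mathcal E_F$ be the corresponding remainder of $F$. Convexity of $f$ and (12) give

$$\sum_iz_i\le\sum_i\mathcal E_i\le\mathcal E_F\le\omega(-r)\le r^2 .$$

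Up to a constant, $Q/\mu=F+\sum_i(v_i-\ln c_i-\ln\lambda_i)$. Therefore

$$\frac{Q(\nu+s)-Q(\nu)-g^Ts}{\mu}=\mathcal E_F+\sum_i\big[\mathcal E_i+\omega(e_i)+v_id_ie_i-v_i(1+e_i)z_i\big]. \tag{15}$$

The last term in the bracket is nonpositive, and $\sum_iv_id_ie_i\le b^2/2$ by (10). This proves (13).

To prove (14), subtract $b^2/2$ from (15). The result is

$$\mathcal E_F+\sum_i\big[\omega(d_i-z_i)+\omega(e_i)\big]+\sum_iz_i\big(1-v_i(1+e_i)\big)-\frac12\Big[h_0+\sum_iv_i(h_i+2d_i^2+e_i^2)\Big].$$

We have $\|d\|\le r$, $\|z\|\le r^2$ and $r+r^2\le1/2$. Hence the first two terms together are at most $\frac12(r^2+\|d\|^2+\|e\|^2)+K\ell^3$. The third term is at most $(\zeta+2\ell)r^2$. Finally, by (10), the sum of $\frac12(r^2+\|d\|^2+\|e\|^2)$ and the last term equals

$$\frac12\sum_i(1-v_i)(h_i+2d_i^2+e_i^2)\le\frac12\zeta\ell^2 .\qquad\square$$

We now compare the size of a trial step with the decrease that it predicts. Dropping the iteration index, write

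$$P=-\phi(s)/\mu,\qquad R=\Delta/\sqrt{\gamma\mu},$$

with $R=\infty$ if $\gamma=0$. Thus $R$ is the radius available to the multipliers.

**Lemma 2.** *Let Assumption A and (6) hold, and let $s$ satisfy (7). Then*

$$b^2\le 8P/\tau,\qquad \ell^2\le4(2+\chi^2)b^2,\qquad P\ge\tfrac12\tau\chi\min\{\chi,R\}. \tag{16}$$

*If $\gamma>0$, then also*

$$\ell^2\le(2\kappa+2+\chi^2)R^2. \tag{17}$$

*Proof.* Let $s^*$ solve (5). Every feasible $s'$ satisfies $\phi(s')-\phi^*\ge\frac12\|s'-s^*\|_B^2$. Taking $s'=0$ and $s'=s$ gives $\|s\|_B\le2\sqrt{-2\phi^*}$. With (7), this proves the first inequality.

Since $1/v_i-2+v_i\le\chi^2$, we have $1/v_i\le2+\chi^2$. By (10),

$$r^2\le(2+\chi^2)b^2,\qquad\sum_iv_ie_i^2\le2b^2,\qquad \|e\|^2\le(2+\chi^2)\sum_iv_ie_i^2 .$$

These give the second inequality.

For the third, assume $\chi>0$. Take $p=0$ and $e_i=t(1-v_i)/v_i$, where $t=\min\{1,R/\chi\}$. This step is feasible, and its model value is $-\mu(t-t^2/2)\chi^2\le-\mu t\chi^2/2$. Now use (7).

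If $\gamma>0$, the trust region constraint gives $\sum_iv_ie_i^2\le R^2$. Together with (6), it also gives $\gamma\mu r^2\le\kappa\Delta^2$, that is, $r^2\le\kappa R^2$. This proves (17). $\square$

The next lemma is the key estimate. Small multipliers make $B$ underestimate the curvature of $Q$, so the trial step can be very long. However, they also make $\chi$ large, and then the predicted decrease is large enough to compensate for a short step length.

**Lemma 3.** *Let Assumption A and (6) hold. At every unsuccessful iteration the line search terminates, and*

$$D_j-Q_{j+1}\ge\frac{\mu}{K(1+\kappa)} .$$

*Proof.* We first show that an unsuccessful iteration satisfies

$$P\ge\frac1{K_1(1+\kappa)},\qquad \ell^2\le K_1(1+\kappa)P^2. \tag{18}$$

Since $D_j\ge Q_j$, an iteration is successful whenever $Q(\nu+s)\le Q(\nu)+\phi(s)+(1-\varpi)\mu P$. Let $\chi_0\in(0,1/4]$ be a constant, to be fixed in Case 1.

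*Case 1: $\chi<\chi_0$.* Here $v_i\le2+\chi^2<4$, so $\zeta\le2\chi_0$. Also $\ell^2\le96P/\tau$ by (16). Choose constants $\chi_0$ and $P_0>0$ so small that $P\le P_0$ implies

$$\ell\le1/2,\qquad 96K(2\chi_0+\ell)/\tau\le1-\varpi,$$

where $K$ is the constant in (14). Then $P\le P_0$ implies success. An unsuccessful iteration therefore has $P>P_0$ and $\ell^2\le96P^2/(\tau P_0)$, which gives (18).

*Case 2: $\chi\ge\chi_0$.* Now $2+\chi^2\le K\chi^2$. If $R\ge\chi$, then (16) gives $\chi^2\le2P/\tau$ and $\ell^2\le KP^2$. If $R<\chi$, then (16) gives $\chi R\le2P/\tau$, and (17) gives $\ell^2\le K(1+\kappa)P^2$. In both cases the second inequality in (18) holds. If $(1+\kappa)P$ were below a sufficiently small constant, we would have $\ell\le1/2$ and $\ell^2\le(1-\varpi)P$. The iteration would then be successful by (13). This proves (18).

By (16) and (18), $b^2/2+\ell^2\le K_2(1+\kappa)P^2$. Applying (13) to $\alpha s$ gives

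$$Q(\nu+\alpha s)\le Q(\nu)+\alpha g^Ts+\mu\alpha^2K_2(1+\kappa)P^2\qquad\text{if }\alpha\ell\le1/2 .$$

Moreover $-g^Ts\ge\mu P$. Hence, for a sufficiently large constant $K_3$, condition (8) holds for every $\alpha\le1/(K_3(1+\kappa)P)$. It follows that

$$\alpha_j\ge\min\Big\{1,\frac{\xi}{K_3(1+\kappa)P}\Big\}.$$

Since $D_j-Q_{j+1}\ge\delta\mu\alpha_jP$, the claim follows from (18). $\square$

**Theorem 1.** *Let Assumption A and (6) hold. Suppose that $\|s_j\|_{T_j}\le\bar\Delta$ at all successful iterations. Then Algorithm 1 stops after at most*

$$K\left[\frac{(1+\kappa)\Gamma}{1-\eta}+1+\ln^+\frac{\bar\Delta}{\Delta_1}\right] \tag{19}$$

*iterations, where $K$ depends only on $\tau,\varpi,\delta,\xi,\sigma_1,\sigma_2$.*

*Proof.* Consider any finite initial part of the run. Let it contain $N_F$ unsuccessful iterations, $N_I$ successful iterations strictly inside the region, and $N_B$ successful iterations on its boundary.

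Lemma 3 and (9) give $N_F\le K(1+\kappa)\Gamma/(1-\eta)$.

At each of the $N_I$ iterations, (7) and $\mathcal N_j>1/4$ give $D_j-Q_{j+1}\ge\varpi\tau\mu/32$. Thus $N_I\le K\Gamma/(1-\eta)$.

If $N_B\ge1$, the radius at the last boundary success is at least $\Delta_1\sigma_2^{N_B-1}\sigma_1^{N_F}$ and at most $\bar\Delta$. Hence

$$N_B\le1+\frac{\ln^+(\bar\Delta/\Delta_1)+N_F\ln(1/\sigma_1)}{\ln\sigma_2}. \tag{20}$$

Adding the three bounds proves (19). $\square$

**Remark 3.1.** A successful iteration has $P\le\Gamma/\varpi$, and therefore $q^TWq\le2\mu b^2\le K\mu\Gamma$. Let $\mathcal D$ be the diameter of the compact set $\{x:L^\mu(x)\le Q_1\}$, which contains every $x_j$.

(a) If $M_j=I$ and $\gamma_j\le1$, we may take $\bar\Delta=\mathcal D+K\sqrt{\mu\Gamma}$.

(b) If $M_j=I$ and $\gamma_j=0$, we may take $\kappa=0$ and $\bar\Delta=\mathcal D$. The exact step $p$ then solves a Euclidean trust region problem with gradient $\nabla L^\mu$ and Hessian $\mu G$, and $q=\pi-\lambda-W^{-1}Jp$. Conn et al. [6] use steps of this kind with a primal merit function.

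(c) If $M_j=\nabla^2L^\mu(x_j)$ and $\gamma_j=1$, then $\kappa=1$. From $\psi(v_i)\le\Gamma$ we obtain $r^2\le\exp(1+\Gamma)b^2$. The logarithm in (19) is then at most $K(1+\Gamma)+\ln^+(\sqrt\mu/\Delta_1)$.

Theorem 1 also controls the outer iterations.

**Corollary 1.** *Let $\mathcal X$ have finite diameter $\mathcal D_{\mathcal X}$, and let Assumption A hold for all $\mu\le\mu_1$. Run Algorithm 1 with $M_j=I$ and $\gamma_j=0$, starting at $\mu=\mu_1$. Whenever it stops, divide $\mu$ by $10$, keep $x,\lambda,\Delta$, reset $D$ to the new merit value, and continue. Then a feasible point with objective error at most $\epsilon$ is found within*

$$K\left[\frac{\Gamma+m\ln(3+m\mu_1/\epsilon)}{1-\eta}+\ln^+\frac{\mathcal D_{\mathcal X}}{\Delta_1}\right]$$

*iterations in total, where $\Gamma$ refers to $\mu_1$.*

*Proof.* Suppose $\mathcal N\le1/4$. By (11), $v_i\in[3/4,4/3]$ for all $i$, so $G\preceq\frac43\nabla^2F$. The squared Newton decrement of $F$ is then at most $1/12$, and hence $F(x)-\min F\le1/12$.

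By (12), the norm of $x-x(\mu)$ in the metric $\nabla^2F(x(\mu))$ is at most $1$. Concavity of $\ln c_i$ and (10) now give

$$\Sigma:=\sum_i\ln\frac{c_i(x)}{c_i(x(\mu))}\le\sqrt m .$$

Thus $f(x)-f(x(\mu))\le\mu(1/12+\sqrt m)$. The objective error of $x(\mu)$ is at most $m\mu$ by duality, so that of $x$ is at most $3m\mu$.

Let $F^+$ be the function $F$ for the parameter $\mu/10$. Then

$$F^+(x)-F^+(x(\mu))=10\,(F(x)-\min F)+9\Sigma\le1+9\sqrt m .$$

The standard duality estimate [5, Section 11.5.2] gives $F^+(x(\mu))-\min F^+\le m(9-\ln10)$. Also $\psi(10v_i)\le10$. Hence every stage after the first has $\Gamma\le30m$.

Sum the bounds on $N_F$ and $N_I$ over the stages, until $3m\mu\le\epsilon$. Since the radius is carried over, (20) applies to the whole run with $\bar\Delta=\mathcal D_{\mathcal X}$. This proves the result. $\square$

The order $m\ln(1/\epsilon)$ is that of the classical long-step primal barrier method [5,14]. Here it is obtained with a Euclidean trust region, inexact steps and arbitrary positive initial multipliers.

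## 4. A lower bound for linear programs

We now return to the norm suggested in [10].

**Assumption B.** Problem (1) is a linear program with a strictly feasible point and a unique solution. Algorithm 1 uses exact solutions of (5), with $M_j=I$, $\gamma_j=1$, $\sigma_1=\xi=1/2$, $\sigma_2=2$, and $\varpi,\delta\in(0,1/3)$. The weight $\eta\in[0,1)$ is arbitrary.

Under this assumption the central path exists, and $\lambda(\mu)=(\mu/c_i(x(\mu)))_i$ converges as $\mu\to0$ to a strictly complementary multiplier $\lambda^*$ [17]. The solution is a vertex, so the rows of $J$ with $\lambda_i^*>0$ span $\mathbb R^n$. We may therefore write

$$\tfrac12J^T(\Lambda^*)^2J=hA,\qquad h>0,\quad A\succ0,\quad\|A\|=1 .$$

Since $\nabla f=J^T\lambda(\bar\mu)$ for every $\bar\mu>0$, we also have

$$L^\mu(x)=\text{const}+\mu\sum_i\psi\big(\lambda_i(\bar\mu)c_i(x)/\mu\big). \tag{21}$$

We first study a limiting form of the iteration. In it, $u$ is a scaled primal gradient, $l$ is a scaled step length, and $E$ is a scaled value of $D-Q$. Put

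$$\beta=\frac3{1-\eta},\qquad r_*=\sqrt{\beta-1},\qquad t=t(u,l)=2l\sqrt{\frac{\beta}{1+\|u\|^2}},$$

and define

$$\Phi(u,l)=u-tAu,\qquad Y(u,l)=t(1+\|u\|^2),\qquad Z(u,l)=Y(u,l)-\tfrac12t^2u^TAu,$$

$$\mathcal R(u,E,l)=\frac{E+Z(u,l)}{Y(u,l)} .$$

These will represent the next gradient, the linearized decrease, the actual decrease and the acceptance ratio. Finally, let

$$\mathcal S=\{u:Au=u,\ \|u\|=r_*\},\qquad \mathcal I=[\,2\beta/3-2,\ 4\beta-8\,].$$

**Lemma 4.** *The limiting iteration has the following properties.*

*(a) If $u\in\mathcal S$ and $E\in\mathcal I$, then $Z(u,1)=2$, $\mathcal R(u,E,1)\ge1/3$, $\mathcal R(u,E,2)\le0$ and $\eta(E+2)\in\mathcal I$.*

*(b) There is $\varrho<1$ such that $\mathrm{dist}(\Phi(u,1),\mathcal S)\le\varrho\,\mathrm{dist}(u,\mathcal S)$ for all $u$ near $\mathcal S$.*

*(c) There is $u^0$ with $\|u^0\|>r_*$ such that $\Phi(u^0,2)\in\mathcal S$, $\mathcal R(u^0,0,2)>1/3$, $\mathcal R(u^0,0,4)<0$ and $\eta Z(u^0,2)\in\mathcal I$.*

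*Proof.* (a) On $\mathcal S$ we have $t=2l$ and $Y=2l\beta$. Hence $Z(u,1)=2$ and $Z(u,2)=8-4\beta$, which gives the two bounds on $\mathcal R$. Since $\eta\beta=\beta-3$, the left endpoint of $\mathcal I$ is $2\eta\beta/3$. This is the fixed point of the increasing or constant contraction $E\mapsto\eta(E+2)$, so that map preserves $\mathcal I$.

(b) Write $u=u'+u''$, where $u'$ lies in the eigenspace of $A$ for the eigenvalue $1$ and $u''$ is orthogonal to it. Then

$$\mathrm{dist}(u,\mathcal S)^2=(\|u'\|-r_*)^2+\|u''\|^2 .$$

Near $\mathcal S$, the number $t$ is near $2$. The other eigenvalues of $A$ lie in $(0,1)$, so $I-tA$ contracts $u''$ by a fixed factor less than one. The norm of $(1-t)u'$ is $\varphi(\|u'\|)+O(\|u''\|^2)$, where

$$\varphi(r)=r\Big(2\sqrt{\beta/(1+r^2)}-1\Big).$$

Now $\varphi(r_*)=r_*$ and $\varphi'(r_*)=2/\beta-1\in(-1,0)$. This proves (b).

(c) Consider the equation

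$$r+r_*=\frac{4\sqrt\beta\,r}{\sqrt{1+r^2}} .$$

The right side is larger at $r=3r_*$ and smaller for large $r$. So there is a root $r_1$ with $3r_*<r_1<4\sqrt\beta-r_*$. Choose $u^0$ with $Au^0=u^0$ and $\|u^0\|=r_1$. Then

$$t_1:=t(u^0,2)=1+r_*/r_1<4/3,$$

and $\Phi(u^0,2)=-(r_*/r_1)u^0\in\mathcal S$. Furthermore,

$$\mathcal R(u^0,0,2)=1-\frac{t_1r_1^2}{2(1+r_1^2)}>\frac13,\qquad \mathcal R(u^0,0,4)=\frac{1-r_*r_1}{1+r_1^2}<0 .$$

Finally, $Z(u^0,2)=t_1+(r_1^2-r_*^2)/2$. Using $\beta\ge3$ and $\sqrt\beta\,r_*\ge\beta-2/3$, we obtain

$$\frac{2\beta}3\le4r_*^2\le Z(u^0,2)\le\frac43+8\beta-4\sqrt\beta\,r_*\le4\beta+4 .$$

Since $\eta(4\beta+4)=4\beta-12+4\eta$, it follows that $\eta Z(u^0,2)\in\mathcal I$. $\square$

We next connect the limiting iteration with Algorithm 1. Let $\varepsilon>0$ be small. Take $\mu$ so small that $\|\lambda(\bar\mu)-\lambda^*\|\le\varepsilon$ for all $\bar\mu\le2\mu$. Suppose that $\theta>0$ and an integer $k\ge2$ satisfy

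$$2^k\theta\le\varepsilon,\qquad\mu\le\varepsilon^2\theta. \tag{22}$$

Define

$$a=\sqrt{m\mu/\theta},\qquad \Delta_*=2\sqrt\beta\,\mu a/h,\qquad U=\mu a^2/h,$$

$$\bar x=x((2-\theta)\mu),\qquad\bar c=c(\bar x),\qquad\bar\lambda_i=\theta\mu/\bar c_i .$$

Until the end of the proof of Theorem 2, constants in $O(\cdot)$ depend only on the linear program and on $\eta$. In particular, $a=O(\varepsilon)$, $\bar\lambda=O(\theta)$ and $1/\bar c_i=O(1/\mu)$. With reciprocals of vectors taken componentwise, we have

$$\nabla_xQ(x,\lambda)=J^T(\lambda-\bar\lambda)+2\mu J^T(\bar c^{-1}-c^{-1}),\qquad 2\mu J^T\bar C^{-2}J=\frac h\mu\big(A+O(\varepsilon)\big). \tag{23}$$

For an interior point $\nu$ and a reference value $D$, put

$$u=\nabla_xQ(\nu)/a,\qquad E=(D-Q(\nu))/U .$$

**Lemma 5.** *Let Assumption B and (22) hold, with $\varepsilon$ sufficiently small. Suppose that*

$$|\lambda_i/\bar\lambda_i-1|\le2\varepsilon\ \text{ for all }i,\qquad\|u\|\le\|u^0\|+1,\qquad0\le E\le4\beta,\qquad\Delta\le2^k\Delta_* .$$

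*Let $s$ solve (5), and put $\mathcal A(\alpha)=(D-Q(\nu+\alpha s))/(-\alpha g^Ts)$. Then the following hold.*

*(a) $v_i=\theta(1+O(\varepsilon))$, $\|s\|_T=\Delta$, and $\phi(s)=(1+O(\varepsilon))g^Ts$.*

*(b) If $\alpha\in(0,1]$ and $l=\alpha\Delta/\Delta_*\in\{1,2,4\}$, then $\nu^+=\nu+\alpha s$ is interior, and*

$$u^+=\Phi(u,l)+O(\varepsilon),\qquad Q(\nu)-Q(\nu^+)=U\big(Z(u,l)+O(\varepsilon)\big),$$

$$\mathcal A(\alpha)=\mathcal R(u,E,l)+O(\varepsilon),\qquad\lambda_i^+=\lambda_i\big(1+O(\mu/\theta)\big).$$

*(c) If $0<\alpha\le\alpha'\le1$, then $\mathcal A(\alpha')\le\mathcal A(\alpha)+O(\varepsilon)$.*

*Proof.* (a) Put $y_i=c_i/\bar c_i-1$. The first identity in (23) gives $2\mu J^T(\bar c^{-1}-c^{-1})=O(\varepsilon)$. The second gives $\|x-\bar x\|=O(\mu\|y\|)$. Taking the inner product of the former with $x-\bar x$, we obtain

$$\frac{\|y\|^2}{1+\|y\|}\le\sum_i\frac{y_i^2}{1+y_i}=O(\varepsilon\|y\|).$$

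Hence $y=O(\varepsilon)$. Consequently $v_i=\theta(1+O(\varepsilon))$ and $\|W^{-1}\|=O(\theta/\mu)$, and the second identity in (23) remains true with $C$ in place of $\bar C$.

Let $T=\mathrm{diag}(I,W)$, $\hat g=T^{-1/2}g$, $\hat B=T^{-1/2}BT^{-1/2}$ and $\hat s=T^{1/2}s$. The primal part of $\hat g$ is $au$, and its dual components are $\sqrt{\mu/v_i}\,(v_i-1)$. Therefore

$$\|\hat g\|=a\sqrt{1+\|u\|^2}\,(1+O(\varepsilon)).$$

Since $H=0$, we have $\|\hat B\|=O(\theta/\mu)$. Thus $\Delta\|\hat B\|=O(2^k\theta a)=O(\varepsilon a)$.

The optimality conditions for (5) are

$$\hat g+\hat B\hat s=-\varsigma\hat s,\qquad\varsigma\ge0,\qquad\varsigma(\Delta-\|\hat s\|)=0 .$$

Because $\|\hat B\hat s\|=O(\varepsilon)\|\hat g\|$, they imply $\varsigma>0$ and

$$\|\hat s\|=\Delta,\qquad\hat s=-\Delta\big(\hat g/\|\hat g\|+O(\varepsilon)\big). \tag{24}$$

Also $\hat s^T\hat B\hat s=O(\varepsilon a\Delta)$. This proves (a).

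(c) For a linear program, (15) becomes

$$Q(\nu+\alpha s)-Q(\nu)=\alpha g^Ts+\mu\sum_i\big[2\omega(\alpha d_i)+\omega(\alpha e_i)\big]+\alpha^2q^TJp \tag{25}$$

whenever $\nu+\alpha s$ is interior. We have $\|p\|\le\Delta$ and $\|q\|\le\|W^{-1/2}\|\Delta=O(\Delta/a)$. By (24),

$$\frac{|q^TJp|}{|g^Ts|}=O(\Delta/a^2)=O(2^k\theta a)=O(\varepsilon). \tag{26}$$

It follows that

$$\mathcal A(\alpha)=1+\frac{UE-\mu\sum_i[2\omega(\alpha d_i)+\omega(\alpha e_i)]}{-\alpha g^Ts}+O(\varepsilon).$$

The fraction is nonincreasing in $\alpha$, because $E\ge0$, $\omega$ is convex and $\omega(0)=0$. Once $\nu+\alpha s$ ceases to be interior, $\mathcal A(\alpha)=-\infty$. This proves (c).

(b) Relation (24) gives

$$\alpha p=-\frac{\mu a}h\big(tu+O(\varepsilon)\big),\qquad-\alpha g^Ts=U\big(Y(u,l)+O(\varepsilon)\big).$$

Hence $\alpha d=O(a)$. The trust region constraint gives

$$\alpha e=O\big(\Delta_*/\sqrt{\mu\theta}\big)=O(\mu/\theta)=O(a^2).$$

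So $\nu^+$ is interior, and the estimate for $\lambda^+$ holds. By (23), the change in $\nabla_xQ$ is

$$\alpha J^Tq+2\mu J^TC^{-2}J\,\alpha p+O(a^2)=-a\big(tAu+O(\varepsilon)\big).$$

This is the estimate for $u^+$. In (25) we have

$$2\mu\sum_i\omega(\alpha d_i)=U\big(\tfrac12t^2u^TAu+O(\varepsilon)\big),\qquad\mu\sum_i\omega(\alpha e_i)=O(\mu a^4).$$

Together with (26), these give the estimate for $Q(\nu)-Q(\nu^+)$. The estimate for $\mathcal A(\alpha)$ follows because $Y(u,l)\ge2\sqrt\beta$. $\square$

**Theorem 2.** *Let Assumption B hold. There are constants $k_0,\mu_0>0$ and $K_0\ge1$, depending on the linear program and on $\eta,\varpi,\delta$, with the following property. For every $\mu\le\mu_0$ and every $\Delta_1\in[K_0\mu^{3/2},k_0]$, there is a nonempty open set of starting points satisfying*

$$\Gamma\le K_0\ln\big(2+\Delta_1\mu^{-3/2}\big)$$

*from which*

$$c_i(x_j)\lambda_{ij}\le\mu/2\qquad\text{for all }i\text{ and all }j\le k_0\Delta_1^{-2/3}.$$

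*In particular, Algorithm 1 performs at least $\lfloor k_0\Delta_1^{-2/3}\rfloor$ iterations.*

*Proof.* Assume first that (22) holds and that $\Delta_1=2^k\Delta_*$. Choose the starting point in the open set

$$\Big\|x_1-\bar x-\frac{\mu a}hu^0\Big\|<\varepsilon\mu a,\qquad|\lambda_{i1}/\bar\lambda_i-1|<\varepsilon a\quad\text{for all }i. \tag{27}$$

This point is interior. By (23), $u_1=u^0+O(\varepsilon)$, and $E_1=0$.

*The first iteration.* The step lengths tried are $l=2^k,2^{k-1},\dots$ By Lemmas 4(c) and 5(b,c), every length $l\ge4$ has $\mathcal A\le O(\varepsilon)$. Lemma 5(a) then gives $\rho_1\le O(\varepsilon)$. For small $\varepsilon$, the iteration is unsuccessful and all these lengths violate (8).

The length $l=2$ has $\mathcal A\ge1/3-O(\varepsilon)>\delta$ and is accepted. In general,

$$E_{j+1}=\eta\big(E_j+(Q_j-Q_{j+1})/U\big). \tag{28}$$

Thus $u_2$ is within $O(\varepsilon)$ of $\mathcal S$, $E_2$ is within $O(\varepsilon)$ of $\mathcal I$, and $\Delta_2=2^{k-1}\Delta_*$.

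*The later iterations.* We claim that there are constants $K_1,K_2,K_3$, independent of $\varepsilon$, such that for $2\le j\le\varepsilon\theta/(K_3\mu)$,

$$\begin{gathered}\mathrm{dist}(u_j,\mathcal S)\le K_1\varepsilon,\qquad\mathrm{dist}(E_j,\mathcal I)\le K_2\varepsilon,\\ |\lambda_{ij}/\bar\lambda_i-1|\le2\varepsilon,\qquad\Delta_j/\Delta_*\in\{1,2,4,\dots,2^k\}.\end{gathered} \tag{29}$$

Suppose that (29) holds at iteration $j$. Once $K_1,K_2$ are fixed and $\varepsilon$ is small, Lemma 5 applies. By Lemma 4(a), the length $l=1$ has $\mathcal A\ge1/3-o(1)$, and every trial length $l\ge2$ has $\mathcal A\le o(1)$. Here $o(1)$ tends to zero with $\varepsilon$, uniformly in $j,\mu,\theta,k$. There are two cases.

- If $\Delta_j\ge2\Delta_*$, the iteration is unsuccessful, the line search accepts $l=1$, and the radius is halved.
- If $\Delta_j=\Delta_*$, the iteration is successful on the boundary, and the radius is doubled.

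In both cases the accepted length is $l=1$, and the last condition in (29) is preserved. Lemmas 4 and 5(b), together with (28), give

$$\mathrm{dist}(u_{j+1},\mathcal S)\le\varrho K_1\varepsilon+O(\varepsilon),\qquad\mathrm{dist}(E_{j+1},\mathcal I)\le\eta K_2\varepsilon+O\big((1+K_1)\varepsilon\big).$$

The constants in these $O(\cdot)$ terms do not depend on $K_1$ or $K_2$. So the first two conditions in (29) are preserved if we choose $K_1$ large, then $K_2$ large, and then $\varepsilon$ small. Each iteration multiplies $\lambda_i$ by $1+O(\mu/\theta)$. For large $K_3$, the third condition therefore holds throughout the stated range of $j$. This proves the claim.

By Lemma 5(a), $v_i\le1/2$ for all $j\le\varepsilon\theta/(K_3\mu)$. Hence $\mathcal N_j^2\ge\chi^2\ge1/2$, and the algorithm does not stop.

*The initial merit value.* At $x_1$ we have $\lambda_i((2-\theta)\mu)c_i(x_1)/\mu=2+O(\varepsilon)$. Formula (21) and $\psi\ge0$ therefore give $L^\mu(x_1)-\min L^\mu\le m\mu$. Also $\psi(v_i)\le\ln(2/\theta)$. Thus

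$$\Gamma\le m\big(1+\ln(2/\theta)\big). \tag{30}$$

*The choice of $\theta$ and $k$.* Now fix $\varepsilon$, and put $K_*=2\sqrt{\beta m}/h$. The equation $\Delta_1=2^k\Delta_*$ means $\theta=4^kK_*^2\mu^3/\Delta_1^2$. Given $\Delta_1$, take the largest integer $k$ for which this $\theta$ satisfies $2^k\theta\le\varepsilon$. If $\Delta_1\ge8K_*\varepsilon^{-1/2}\mu^{3/2}$, then $k\ge2$. Maximality gives $2^k\theta>\varepsilon/8$, and hence

$$\frac\theta\mu=\Big(\frac{2^k\theta K_*}{\Delta_1}\Big)^{2/3}\ge\Big(\frac{\varepsilon K_*}{8\Delta_1}\Big)^{2/3}. \tag{31}$$

If $\Delta_1\le\varepsilon^4K_*/8$, this also gives $\mu\le\varepsilon^2\theta$, so (22) holds. Substituting (31) in (30) and in the range of $j$ completes the proof. $\square$

The slow progress is not the cost of enlarging an initial radius that was too small. The algorithm itself reduces the radius from $\Delta_1$ to $\Delta_*$. After that, every doubling is undone at the next iteration.

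**Corollary 2.** *Let Assumption B hold.*

*(a) Fix a sufficiently large constant $\Gamma_0$. As $\mu\to0$, the largest number of iterations over all starts with $\Gamma\le\Gamma_0$ and $\Delta_1\ge\mu^{3/2}$ is $\Theta(1/\mu)$.*

*(b) If $\gamma_j=1$ is replaced by $\gamma_j=0$, then every start in (a) or in Theorem 2 requires only $O(\ln(1/\mu))$ iterations.*

*(c) Consider the problem $\min\{2^Nx:x\ge0\}$ with $\mu=\Delta_1=1$ and a large integer $N$. There is a rational starting point of bit length $O(N)$, with $\Gamma=O(N)$, from which Algorithm 1 takes $\Omega(2^{2N/3})$ iterations. With $\gamma_j=0$ it takes $O(N)$ iterations from the same point.*

*Proof.* Apply (21) with $\bar\mu=\mu$. On the set $\{x:L^\mu(x)\le Q_1\}$ it gives

$$\exp(-1-\Gamma)\le\lambda_i(\mu)c_i(x)/\mu\le2+2\Gamma .$$

Since $J^T\Lambda(\mu)^2J\to2hA\succ0$, this set has diameter $O(\mu(1+\Gamma))$. On it, $\|\nabla^2L^\mu\|=O(\exp(2\Gamma)/\mu)$. Theorem 1 and Remark 3.1 now give the upper bound in (a), as well as (b). The lower bound in (a) is Theorem 2 with $\Delta_1=K_0\mu^{3/2}$.

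For (c), apply Theorem 2 to $\min\{x:x\ge0\}$ with $\mu=4^{-N}$ and $\Delta_1=2^{-N}$. Then substitute $x'=2^Nx$ and $\lambda'=2^N\lambda$. Up to an additive constant, $Q/\mu$ becomes the merit function of $\min\{2^Nx':x'\ge0\}$ with barrier parameter one. All trust region lengths are multiplied by $2^N$, so the two runs correspond step by step. The center and the side lengths of the box (27) lie between $2^{-O(N)}$ and $2^{O(N)}$, so the box contains a rational point of bit length $O(N)$. The last assertion follows from (b). $\square$

## 5. Concluding remarks

On convex problems with a self-concordant barrier function, the efficiency of the primal-dual nonmonotone trust region method depends on the balance (6) between the two blocks of its norm. With $M_j=I$ and $\gamma_j=1$, the method can be exponentially slow on the simplest linear program, and no fixed nonmonotonicity weight prevents this. A polynomial bound is recovered by removing the multipliers from the trust region, or by measuring the primal step with the barrier Hessian.

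Several questions remain open. Theorem 2 uses particular update factors and specially chosen starting points. It does not show that the cycle is reached from a warm start on the central path, nor that it persists under other radius updates, such as that of [8]. The dependence on $\kappa$ in (19) is sharp for bounded $\Gamma$, but we have not shown that the product $\kappa\Gamma$ or the factor $1/(1-\eta)$ is necessary. Finally, the upper bound does not cover quadratically penalized equality constraints.
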